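# Horizon-Independent Reinforcement Learning in Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji et al. (2023) showed that linear mixture Markov decision processes (MDPs) with adversarial reward can be learned with regret polylogarithmic in the horizon $H$, provided that every reward is at most $1/H$. We remove both the logarithms of $H$ and this restriction. Suppose that rewards lie in $[0,\rho]$ and that the expected total reward of an episode is at most $1$. With full-information feedback, our algorithm has regret
$$\tilde O\big(d\sqrt K+\sqrt{K\min\{\rho H,S\}}\big).$$
Here $d$ is the feature dimension, $K$, $S$ and $A$ are the numbers of episodes, states and actions, and $\tilde O$ hides logarithms of $S,A,K,1/\delta$ only. A lower bound shows that the second term is necessary, which settles the question on bounded total reward left open by Ji et al. The algorithm is not computationally efficient.

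## 1 Introduction

Long episodes need not make reinforcement learning (RL) harder when the dynamics are time-homogeneous and the total reward is normalized. For tabular MDPs with a fixed reward, the regret can be made entirely independent of $H$, at a cost polynomial in $S$ and $A$ (Zhang et al., 2022; Zhou et al., 2026). For linear mixture MDPs, the known bounds that avoid this cost grow with $\log H$, even for a fixed reward. For adversarial reward, Ji et al. (2023) obtained $\big((d+\log(S^2A))\sqrt K+d^2\big)\,\mathrm{polylog}(H,K,1/\delta)$ when each reward is at most $1/H$. They left the case of bounded total reward open. This raises the following question.

*Can adversarial linear mixture MDPs be learned with no dependence on the horizon at all, and what is the price of bounding only the total reward?*

We answer both parts. Our contributions are as follows.

- In the setting of Ji et al., we obtain regret $O\big(d\sqrt{K\log K\,\log(SAK/\delta)}\big)$ for every $H$. To our knowledge, this is the first $H$-independent bound for linear mixture MDPs with only logarithmic dependence on $S$ and $A$, even for a fixed reward.
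- If single rewards can be as large as $\rho$, the regret grows by only $\tilde O(\sqrt{K\min\{\rho H,S\}})$. It therefore stays bounded as $H\to\infty$.
- We prove a lower bound $\Omega(\sqrt{K\min\{\rho H,S\}\log A})$ for known transitions. Under bounded total reward alone, no algorithm can be polylogarithmic in both $H$ and $S$.

**Notation.** Vectors are indexed by the $N=S^2A$ triples $i=(s,a,s')$, and a *row* consists of the entries with a given $(s,a)$. Inequalities are entrywise. We write $x\approx_\gamma y$ if $\exp(-\gamma)y\le x\le\exp(\gamma)y$. A *subkernel* is a nonnegative vector with row sums at most $1$, and a *kernel* has row sums equal to $1$. Multiplying a vector by a function of $(s,a)$ scales its rows. A *reward* is a nonnegative function of $(s,a)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Related Work

**RL with linear function approximation.** For linear mixture MDPs (Ayoub et al., 2020) with a fixed reward, Kim et al. (2022) and Zhou and Gu (2022) proved regret $d\sqrt K+d^2$ up to logarithmic factors that include $\log H$. Huang et al. (2023) and Wang et al. (2025) treated general model classes, also with $\log H$ factors. Like Wang et al., we use likelihoods and the Hellinger distance.

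**Horizon-free RL.** Li et al. (2021) and Zhang et al. (2022) removed $H$ in tabular MDPs, using perturbation bounds and an initial exploration phase. Zhou et al. (2026) improved the regret to $\tilde O(\sqrt{SAK}+S^8A^3)$. They bound the total deviation of the optimal value function by a potential argument, which our Lemma B.4 extends to Bellman subsolutions of bounded variation. Zhang et al. (2024) also exploit the bounded variation of value functions. These works concern a fixed reward.

**RL with adversarial reward.** Online mirror descent (OMD) on occupancy measures is due to Zimin and Neu (2013). Adversarial linear mixture MDPs were studied by Cai et al. (2020), He et al. (2022) and Ji et al. (2023). Later results on dynamic regret (Li et al., 2024), bandit feedback (Li and Tsuchiya, 2026) and tabular MDPs (Schlisselberg et al., 2026) depend polynomially on $H$. Our aggregation rule combines optimistic posterior sampling (Agarwal and Zhang, 2022) with sleeping experts (Freund et al., 1997). Liu et al. (2025) also aggregate transition models under adversarial reward.

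## 3 Preliminaries

### 3.1 MDPs with adversarial reward

The MDP has a fixed initial state $s_1$ and an unknown kernel $P$ shared by all $H$ steps. Let $\Pi$ be the set of deterministic Markov policies $(\pi_h)_{h\le H}$. A *policy* is a distribution on $\Pi$, sampled once at the start of an episode.

In episode $k$ the learner chooses a policy $\nu^k$. The adversary chooses a reward $r^k$, knowing the past and $\nu^k$ but not the sample from $\nu^k$. The learner then observes the trajectory $(s_1,a_1,\dots,s_{H+1})$ and the whole function $r^k$.

### 3.2 Value function and regret

For a subkernel $Q$, let $V^\nu_{Q,h}(s;r)$ be the expected reward collected in steps $h,\dots,H$ from state $s$, where missing mass ends the episode. A star denotes the optimal value, which is attained in $\Pi$ even among history-dependent policies and is nonincreasing in $h$. Write
$$V_Q^\nu(r)=V^\nu_{Q,1}(s_1;r),\qquad \|r\|_Q=\max_sV^*_{Q,1}(s;r),$$
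$$\mathrm{Regret}(K)=\max_{\pi\in\Pi}\sum_{k=1}^K\big(V_P^\pi(r^k)-V_P^{\nu^k}(r^k)\big).$$

**Assumption 3.1 (Bounded total reward).** For a known $\rho\in[1/H,1]$, every $r^k$ satisfies $r^k\le\rho$ and $\|r^k\|_P\le1$.

The case $\rho=1/H$ is the assumption of Ji et al. The case $\rho=1$ holds whenever every trajectory, from any starting state, has total reward at most $1$. We put $W=\min\{\rho H,S\}$.

**Assumption 3.2 (Linear mixture MDP).** $P$ lies in a known subspace $\mathcal L\subseteq\mathbb R^N$ of dimension at most $d$.

Equivalently, $P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle$ for known features $\phi$. We need no norm bounds. Let $\mathcal L_+$ be the set of nonnegative vectors in $\mathcal L$, and $\mathcal P$ the set of kernels in $\mathcal L$.

### 3.3 Occupancy measure

Let $\mu_Q^\nu(s,a)$ be the expected number of visits to $(s,a)$ in one episode, so that $V_Q^\nu(r)=\langle\mu_Q^\nu,r\rangle$. As $\nu$ varies, these vectors form a polytope.

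## 4 The Proposed Algorithm

We first treat $H>SA$. Section 4.5 covers the simpler case $H\le SA$. With $c_0$ a large absolute constant, set
$$\iota=\log\frac{2K\min\{H,SA\}}{\delta},\qquad \alpha=\sqrt{\frac{\iota}{K\log K}},\qquad \beta=\sqrt{\frac{W\log(2SA/W)}{K}},$$
$$\epsilon=d\alpha,\qquad n=\lceil c_0/\alpha\rceil,\qquad B=\lceil c_0d\iota\rceil,$$
$$D=\lceil NK/\delta\rceil,\qquad \eta=D^{-14},\qquad L=D^{29},\qquad \zeta=D^{-64}.$$

The regret never exceeds $K$, so we may assume that the bound of Theorem 5.1 is below $K$. If its constant is large enough, then $K$ exceeds any prescribed absolute constant, and $d\le K$, $\alpha\le1/2$, $\beta\le1$, $nB\le K$.

> **Algorithm 1.** Phase I consists of $B$ rounds of $n$ episodes. Each remaining episode is one round of Phase II. At the start of each phase, give weight $1/|\mathcal E|$ to every expert $e$ in a finite set $\mathcal E$. In round $t$:
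>
> 1. Let $q_t$ be the normalized weights of the *awake* experts. Each has a model $P_e\in\mathcal P$ and recommends a policy $\nu_e$.
> 2. Play $\mathbb E_{e\sim q_t}\nu_e$ independently in each episode of the round.
> 3. Give each awake expert a score $c_t(e)$. Put $\varphi_t(e)=\exp\big(c_t(e)-\frac14\sum_\tau\ell_\tau(P_e)\big)$, summing over the trajectories of the round.
> 4. Multiply the weight of each awake expert by $\varphi_t(e)/\mathbb E_{q_t}\varphi_t$.
>
> If no weight is awake, play arbitrarily. In that case, or if $\mathbb E_{q_t}\varphi_t=0$, skip the update.

The rest of this section defines the loss, the experts and their scores.

### 4.1 Capped likelihood and experts

At step $h$, a triple $(s_h,a_h,s')$ is *counted* if it has occurred fewer than $L$ times earlier in the episode. Otherwise it is *saturated*. For a trajectory $\tau$, let $m_i$ be the number of steps at which $i$ is counted. Let $o_i\le L$ be the number of those steps at which $i$ occurs. With $0\log0=0$, define
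$$\ell_\tau(x)=\sum_i(m_ix_i-o_i\log x_i).$$
The cap makes this loss insensitive to very small relative errors in $x$, however large $H$ is.

**Lemma 4.1.** There is a family $\mathcal V\subseteq\mathcal P^d$ of at most $N^d$ tuples such that every kernel in $\mathcal P$ is a convex combination of the entries of one tuple.

An *expert* consists of a tuple $(v_1,\dots,v_d)\in\mathcal V$, activation rounds $t_j\in\{1,\dots,K,\infty\}$, and multipliers $\kappa_j\in\{\zeta^2,2\zeta^2,\dots,DL\}$. Hence $\log(|\mathcal E|/\delta)\le Cd\iota$.

The *exposure* of index $j$ in round $t$ is
$$M_j^t=\sum_{\tau\text{ in round }t}\ \sum_im_i(\tau)v_j(i).$$
The first step of an episode already gives $M_j^t\ge1$. At the end of round $t_j$, index $j$ becomes *active* with coefficient $\hat\lambda_j=\kappa_j/M_j^{t_j}$. The expert's current model is
$$P_e=\sum_{j\text{ active}}\hat\lambda_jv_j\Big/\sum_{j\text{ active}}\hat\lambda_j.$$
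The expert is *idle* in round $t$ if $t$ is one of its activation rounds or if no index is active.

### 4.2 Certified policies

**Definition 4.2.** A *certificate* for $(\pi,Q,r)$, where $\pi\in\Pi$, is a sequence of functions $U_1,\dots,U_{H+1}$ from states to $[0,2]$ with $U_{H+1}=0$ and
$$U_h(s)\le r(s,\pi_h(s))+[QU_{h+1}](s,\pi_h(s)).$$
Its *variation* is $\sum_h\|U_h-U_{h+1}\|_\infty$. The *certified value* $\underline V_Q^\pi(r)$ is the largest $U_1(s_1)$ over certificates of variation at most $D^{10}$. For a policy $\nu$, put $\underline V_Q^\nu=\mathbb E_{\pi\sim\nu}\underline V_Q^\pi$.

**Lemma 4.3.** Let $g_1,\dots,g_m$ be rewards with $m\le D$ and $\|g_j\|_Q\le2$. Every policy $\nu$ has a *rounding* $\nu'$ such that
$$\underline V_Q^{\nu'}(r)\ge V_Q^\nu(r)-1/D$$
for all $r=\sum_ju_jg_j$ with $u\in[0,1]^m$ and $\|r\|_Q\le2$.

### 4.3 Phase I: exploration

An inactive component is missing from the expert's model. The expert accounts for it by a *hazard*, that is, a probability of ending the episode. For a set $I$ of inactive indices and thresholds $\omega_j\in[0,1/d]$, define
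$$g_j(s,a)=\sum_{s'}\big(\omega_jv_j(s,a,s')-P_e(s,a,s')\big)_+,\qquad g_I=\sum_{j\in I}g_j,\qquad Q_I=(1-g_I)P_e.$$
We have $g_I\le1$. The value of the reward $g_I$ under $Q_I$ is the probability of early termination, so $\|g_I\|_{Q_I}\le1$.

**Lemma 4.4.** For $I\ne\emptyset$ there are thresholds and a policy $\nu$ such that $V^*_{Q_I}(g_I)\le\epsilon$, and $V^\nu_{Q_I}(g_j)=\epsilon/|I|$ for every $j\in I$ with $\omega_j<1/d$.

Each expert starts *unfinished*. In Phase I it is awake when it is unfinished and not idle. While unfinished, it acts as follows.

- At the end of each of its activation rounds, it resets $I$ to the set of inactive indices and discards all stored hazards.
- In an awake round $t$, it applies Lemma 4.4 and recommends the rounding of $\nu$ with respect to $Q_I$ and $(g_j)_{j\in I}$.
- After that round, let $I^+=\{j\in I:\omega_jM_j^t\ge1/(4d)\}$. If $|I^+|\ge|I|/2$, the expert *advances*: it stores $g_j$ for $j\in I^+$ and removes $I^+$ from $I$. Its score is $-1$ if it advances and $0$ otherwise.
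- When $I$ becomes empty, it *finishes*. It fixes the planning model $Q_e=(1-g)P_e$, where $g$ is the sum of its stored hazards.

Later activations change $P_e$ but not $Q_e$. Shifting weight toward experts that fail to advance is in the spirit of Clarkson (1995).

### 4.4 Phase II: weighted OMD on occupancy measure

Let $\mathbf 1_{s,a}$ be the indicator reward of $(s,a)$, and put $w_Q(s,a)=\min\{\rho,2/\|\mathbf 1_{s,a}\|_Q\}$.

**Lemma 4.5.** If $r\le\rho$ and $\|r\|_Q\le2$, then $r\le w_Q$. Moreover, $V_Q^*(w_Q)\le4W$.

Every finished expert runs the following procedure in all episodes of Phase II, with $Q=Q_e$ and $w=w_Q$. Let $\tilde r^k=r^k$ if $\|r^k\|_Q\le2$, and $\tilde r^k=0$ otherwise. Let $\mathrm{Proj}(y)$ minimize
$$\mathrm{KL}(x\|y)=\sum_{s,a}\big(x\log(x/y)-x+y\big)$$
over the polytope of entrywise products $x=w\mu_Q^\nu$. Start at $\mathrm{Proj}\big(\frac{W}{SA}\mathbf 1\big)$ and update
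$$x^{k+1}=\mathrm{Proj}\big(x^k\exp(\beta\tilde r^k/w)\big).$$
This is the weighted entropy update of multi-scale online learning (Bubeck et al., 2017).

In episode $k$ the expert picks $\nu$ with $x^k=w\mu_Q^\nu$. It recommends the rounding of $\nu$ with respect to $Q$ and the $SA$ rewards $w(s,a)\mathbf 1_{s,a}$. Its score is $\alpha\bar V_k(e)$, where $\bar V_k(e)=V_Q^\nu(\tilde r^k)\in[0,2]$.

Write $Q\preceq x$ if some kernel $R$ satisfies $Q\le R$ and $R\approx_\eta x$. In Phase II an expert is awake when it is finished, is not idle, and satisfies $Q_e\preceq P_e$.

### 4.5 Short horizons

If $H\le SA$, take $L=\infty$ and omit Phase I and the rounding. Choose a basis $b_1,b_2,\dots\in\mathcal P$ of $\mathrm{span}\,\mathcal P$ with the largest absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, every kernel in $\mathcal P$ has coefficients in $[-1,1]$ in this basis.

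Take all nonzero, nonnegative vectors whose coefficients are multiples of $1/(dHK)$ in $[-1,1]$, and normalize them to kernels. Each gives an expert that is always awake, with $P_e=Q_e$ equal to that kernel. Again $\log(|\mathcal E|/\delta)\le Cd\iota$.

## 5 Main Results

### 5.1 Regret upper bound

**Theorem 5.1.** Let $K\ge2$ and $\delta\in(0,1/4)$. Under Assumptions 3.1 and 3.2, with probability at least $1-4\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)\le Cd\sqrt{K\log K\,\log\frac{2K\min\{H,SA\}}{\delta}}+C\sqrt{KW\log\frac{2SA}{W}},$$
where $W=\min\{\rho H,S\}$.

**Remark 5.2.** For $\rho=1/H$ we have $W=1$. Bounding $\min\{H,SA\}$ by $H$ recovers the rate of Ji et al., and bounding it by $SA$ removes $H$ altogether. For every $\rho$, the second term is at most $C\sqrt{KS\log(2A)}$.

**Corollary 5.3.** If all $r^k$ equal one known reward, regret $Cd\sqrt{K\iota\log K}$ is achievable with the same probability, for every $\rho$.

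### 5.2 Hardness Results

**Theorem 5.4.** Let $S,A\ge2$, $\rho\in[1/H,1]$ and $K\ge W\log_2A$. There are a known kernel (so $d=1$) and an oblivious random reward sequence satisfying Assumption 3.1 on which every algorithm has
$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac1{32}\sqrt{KW\log_2A}.$$
For $\rho=1$, the kernel is deterministic and every trajectory has total reward at most $1$.

**Remark 5.5.** The second term of Theorem 5.1 is thus optimal up to a constant when $S\le\rho H$, and up to $O(\sqrt{\log S})$ in general. Zhou and Gu (2022, Theorem 5.4) and Ji et al. give a lower bound $\Omega(d\sqrt K)$ for large $K$. In the worst case over state and action spaces, the first term is therefore optimal up to $O(\sqrt{\iota\log K})$.

## 6 Proof Overview

We choose a reference expert $e^*$ in hindsight, with planning model $Q$. With all sums over Phase II,
$$\begin{aligned}\mathrm{Regret}(K)\le nB&+\underbrace{\max_\nu\sum_kV_Q^\nu(r^k)-\sum_k\bar V_k(e^*)}_{I_1}+\underbrace{\sum_k\big(\bar V_k(e^*)-V_P^{\nu^k}(r^k)\big)}_{I_2}\\&+\underbrace{\max_\nu\sum_kV_P^\nu(r^k)-\max_\nu\sum_kV_Q^\nu(r^k)}_{I_3}.\end{aligned}\tag{6.1}$$

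**Bounding $I_1$.** By Lemma 4.5, OMD runs on vectors of total mass at most $4W$ with gains in $[0,1]$. This gives the second term of the theorem.

**Bounding $I_2$.** Earlier analyses pay $\log H$ in the confidence radius and in the elliptical potential. We avoid the first because certified values tolerate relative error $\eta$ for every $H$ (Lemma B.4). An expert reads the scale of each coefficient from its exposure, so $O(\log D)$ bits per coefficient suffice. We replace the potential by an exchangeability bound that involves only $d$ (Lemma B.3).

**Bounding $I_3$.** A component that has never been observed could still matter to the comparator. In each round of Phase I, a constant fraction of the awake weight, in expectation, either advances or is contradicted by the data. So $e^*$ finishes within $O(d\iota)$ rounds. Its hazards then cover all inactive components and cost only $O(\epsilon\log(2d))$ in value.

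## 7 Conclusion

Adversarial linear mixture MDPs can be learned with regret that does not grow with the horizon. Bounding only the total reward costs $\sqrt{K\min\{H,S\}}$ up to logarithms, and this cost is unavoidable. Our algorithm maintains $\exp(O(d\iota))$ experts and solves fixed-point problems, so it does not improve on Ji et al. computationally. An efficient algorithm and the exact logarithmic factors remain open.

## A Proof of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

For each set $Z$ of triples, fix $v_Z\in\mathcal P$, chosen to vanish on $Z$ whenever this is possible. A sequence $(i_1,\dots,i_d)$ defines the tuple $v_j=v_{\{i_1,\dots,i_{j-1}\}}$. Let $\mathcal V$ consist of these tuples.

Start from any $y_1\in\mathcal P$. Suppose that $y_j\in\mathcal L_+$ is nonzero, has equal row sums, and vanishes at $i_1,\dots,i_{j-1}$. It is then a multiple of a kernel in $\mathcal P$, so $v_j$ also vanishes at those triples. Let $i_j$ minimize $y_j(i)/v_j(i)$ over the support of $v_j$, and let $\lambda_j$ be the minimum. Then $y_{j+1}=y_j-\lambda_jv_j$ lies in $\mathcal L_+$, has equal row sums, and vanishes at $i_1,\dots,i_j$.

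Since $v_j(i_j)>0$, the subspace of $\mathcal L$ vanishing at the chosen triples loses a dimension at each step. The residual is therefore zero after at most $d$ steps. Set any remaining $\lambda_j$ to zero. Row sums give $\sum_j\lambda_j=1$. ∎

### A.2 Proof of Lemma 4.3

We use the random perturbation of Kalai and Vempala (2005). Put $\sigma=D^{-4}$ and $\xi=D^{-7}$. For $y\in\mathbb R_+^m$, let $F_h(s;y)=V^*_{Q,h}(s;\sum_jy_jg_j)$, and let $\pi_y\in\Pi$ be optimal from every state and step.

Fix a probability vector $p$, and let $y=p+z$ with $z$ uniform on $[\xi,\xi+\sigma]^m$. Then $\|y\|_1\le2$. Let $y^j$ be $y$ with coordinate $j$ decreased by $\xi$, and set
$$U_h^j=\big(F_h(\cdot\,;y)-F_h(\cdot\,;y^j)\big)/\xi\ge0.$$

At the action of $\pi_y$, subtract the Bellman inequality for $y^j$ from the Bellman equation for $y$. This gives $U_h^j\le g_j+QU_{h+1}^j$, and hence $U_h^j\le\|g_j\|_Q\le2$. So $U^j$ is a certificate for $(\pi_y,Q,g_j)$. Both functions $F$ are monotone in $h$ and lie in $[0,4]$, so its variation is at most $8S/\xi\le D^9$.

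Evaluating $\pi_{y^j}$ at $y$ gives $U_1^j(s_1)\ge V_Q^{\pi_{y^j}}(g_j)$. The laws of $y$ and $y^j$ are at total variation distance $\xi/\sigma$. Therefore
$$\mathbb E\sum_jp_jU_1^j(s_1)\ge\mathbb E\sum_jp_jV_Q^{\pi_y}(g_j)-\frac{2\xi}\sigma\ge\sum_jp_jV_Q^\nu(g_j)-4m\sigma-\frac{2\xi}\sigma,$$
where the second inequality uses the optimality of $\pi_y$ and $\|z\|_1\le2m\sigma$. The total loss is at most $D^{-2}$.

The tuples $(\pi,U^1,\dots,U^m)$ of certificates with variation at most $D^9$ form a compact set. Since $p$ was arbitrary, the minimax theorem gives a distribution on this set with $\mathbb EU_1^j(s_1)\ge V_Q^\nu(g_j)-D^{-2}$ for every $j$. Let $\nu'$ be its marginal on $\Pi$.

For $r$ as in the lemma, $\sum_ju_jU^j$ satisfies the inequality of Definition 4.2. It is therefore at most $\|r\|_Q\le2$, and its variation is at most $D^{10}$. Its expected initial value is at least $V_Q^\nu(r)-mD^{-2}$. ∎

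### A.3 Proof of Lemma 4.4

The function $x_j(\nu,\omega)=V^\nu_{Q_I}(g_j)$ is continuous, and linear in $\nu$. Apply Kakutani's theorem to
$$(\nu,\omega)\mapsto\arg\max_{\nu'}\sum_jx_j(\nu',\omega)\ \times\ \prod_{j\in I}\arg\max_{\omega'\in[0,1/d]}\omega'\Big(\frac{\epsilon}{|I|}-x_j(\nu,\omega)\Big).$$
At a fixed point, $x_j>\epsilon/|I|$ would force $\omega_j=0$, and hence $x_j=0$. So $x_j\le\epsilon/|I|$ for all $j$, and $V^*_{Q_I}(g_I)=\sum_jx_j\le\epsilon$. If $x_j<\epsilon/|I|$, then $\omega_j=1/d$. ∎

### A.4 Proof of Lemma 4.5

The first claim follows from $r(s,a)\|\mathbf 1_{s,a}\|_Q\le\|r\|_Q$. For the second we use truncated means, as in the stochastic knapsack analysis of Dean et al. (2008).

Fix $\pi\in\Pi$ and a state $s$. Give each visit to $s$ a length: the time until the next visit if that occurs by step $H$, and $H$ otherwise. The lengths in one episode sum to at most $2H$.

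Consider a visit at step $h$, with action $a=\pi_h(s)$. Let $X_1,X_2,\dots$ be independent copies of its length. Take the policy that starts at $s$ and restarts $\pi_h,\pi_{h+1},\dots$ at each return. Under the natural coupling, it visits $(s,a)$ at least $\min\{l:X_1+\dots+X_l\ge H\}$ times. Wald's identity gives $\mathbb EX_1\ge H/\|\mathbf 1_{s,a}\|_Q$.

Summing over the visits of $\pi$ yields $\sum_a\mu_Q^\pi(s,a)/\|\mathbf 1_{s,a}\|_Q\le2$. Hence $V_Q^\pi(w_Q)\le4S$. Also $V_Q^\pi(w_Q)\le\rho H$, since $w_Q\le\rho$. ∎

## B Proof of the Main Result

For $x\ge0$, define
$$\psi_i(x)=(\sqrt{x_i}-\sqrt{P_i})^2,\qquad f_\tau(x)=\sum_im_i\psi_i(x),\qquad \Delta(\nu,x)=\mathbb E_{\tau\sim\nu}\min\{1,f_\tau(x)\},$$
where trajectories are generated by $P$. Put $\ell^\circ_\tau(x)=\ell_\tau(x)-\ell_\tau(P)$. Let $\mathbb E_t$ condition on everything before round $t$ and, in Phase II, on the current reward.

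### B.1 Lemmas for the capped likelihood

Call a triple *irregular* if $o_i=L$ and $m_iP_i<L/2$.

**Lemma B.1.** For any policy and any fixed $x\ge0$:

(a) $\mathbb E\sum_im_iP_i\le NL$.

(b) An irregular triple exists with probability at most $D^{-2}$.

(c) If $m_iP_i\ge L/2$ and $m_i\psi_i(x)\le1$, then $|x_i-P_i|\le\eta P_i$.

(d) $\mathbb E\exp\big(\frac12f_\tau(x)-\frac12\ell_\tau^\circ(x)\big)\le1$.

*Proof.* Part (a) follows from $\mathbb E[m_iP_i]=\mathbb Eo_i$.

For (b), the running value of $2^{o_i}\exp(-m_iP_i)$ is a supermartingale. By Markov's inequality, each triple is irregular with probability at most $\exp(-L/6)$. Take a union bound.

For (c), note that $|\sqrt{x_i/P_i}-1|\le\sqrt{2/L}\le\eta/3$.

For (d), consider one step and let $z=\sum_{i\text{ counted}}(\sqrt{x_iP_i}-P_i)$. The step contributes the factor $\exp(-z)$, multiplied by $\sqrt{x_i/P_i}$ if a counted triple $i$ occurs. Its conditional mean is $(1+z)\exp(-z)\le1$. ∎

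Replacing $\ell$ by $\ell^\circ$ in $\varphi_t$ does not change the algorithm, and we do so from now on. Let $Z_t=\mathbb E_{q_t}\varphi_t$, with $Z_t=0$ if no weight is awake. Let $G_t$ be the sum of $f_\tau$ over round $t$. Part (d) and the Cauchy–Schwarz inequality give
$$\mathbb E_tZ_t\le\mathbb E_{e\sim q_t}\sqrt{\mathbb E_t\exp\big(2c_t(e)-G_t(P_e)/2\big)}.\tag{B.1}$$

**Lemma B.2.** Fix a phase. Suppose $\mathbb E_tZ_t\le\exp(b_t)$, where $b_t$ is determined by the conditioning in $\mathbb E_t$. With probability at least $1-\delta$, every expert satisfies
$$\sum_{t:\,e\text{ awake}}\big(\log\varphi_t(e)-b_t\big)\le2\log(|\mathcal E|/\delta).$$

*Proof.* For fixed $e$, being awake is decided before the round. So $\prod_{t:\,e\text{ awake}}Z_t\exp(-b_t)$ is a nonnegative supermartingale. With probability at least $1-\delta$, it is at most $|\mathcal E|/\delta$ for all $e$.

The claim is trivial if some $\varphi_t(e)$ vanishes. Otherwise, since the total weight stays $1$, we have $\prod_{t:\,e\text{ awake}}\varphi_t(e)/Z_t\le|\mathcal E|$. Multiply the two bounds. ∎

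The next lemma is a Hellinger version of the leave-one-out bound for leverage scores (Cohen et al., 2015). It plays the role of the disagreement coefficient in Foster et al. (2021).

**Lemma B.3.** Let $\tau_0,\dots,\tau_l$ be i.i.d. trajectories, and let $G=f_{\tau_1}+\dots+f_{\tau_l}$. Then
$$\mathbb E\sup_{x\in\mathcal L_+:\,G(x)\le1}\min\{1,f_{\tau_0}(x)\}\le\frac{16d}{l+1}.$$

*Proof.* Let $\bar m_i=\sum_{j=0}^lm_i(\tau_j)$ and $\mathcal C=\{x\in\mathcal L_+:\sum_i\bar m_i\psi_i(x)\le2\}$. Put $\sigma_i=\sup_{\mathcal C}|x_i-P_i|$. Only coordinates with $\bar m_i>0$ and $\sigma_i>0$ matter, and on these $\sigma_i$ is finite. With $z=|x_i-P_i|$, we have
$$(P_i+z)/2\le(\sqrt{x_i}+\sqrt{P_i})^2\le4(P_i+z).$$
Hence, for $x\in\mathcal C$,
$$\frac{(x_i-P_i)^2}{4(P_i+\sigma_i)}\le\psi_i(x)\le\frac{2\sigma_i^2}{P_i+\sigma_i}.$$

The vectors with entries $(x_i-P_i)\sqrt{\bar m_i/(P_i+\sigma_i)}$, for $x\in\mathcal C$, thus have squared norm at most $8$. They lie in a subspace of dimension at most $d$. If $\Omega$ is its orthogonal projector, their $i$th entries have square at most $8\Omega_{ii}$. Taking suprema and summing gives
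$$\sum_i\bar m_i\sup_{\mathcal C}\psi_i\le16\operatorname{tr}\Omega\le16d.$$

Now let $G(x)\le1$. Each $\psi_i$ is convex and vanishes at $P$. So the segment from $P$ to $x$ contains a point $x'\in\mathcal C$ with $f_{\tau_0}(x')=\min\{1,f_{\tau_0}(x)\}$. The supremum in the lemma is therefore at most $\sum_im_i(\tau_0)\sup_{\mathcal C}\psi_i$. Since $\mathcal C$ is symmetric in the $l+1$ trajectories, this has mean at most $16d/(l+1)$. ∎

### B.2 A simulation lemma without the horizon

The next lemma holds for any kernel $P$ and any initial state.

**Lemma B.4.** Let $R\approx_\eta x$ be a kernel, and let $U$ be a certificate for $(\pi,R,r)$ of variation at most $D^{10}$. Run $\pi$ under $P$, and let $T_0\le H+1$ be a stopping time for $\mathcal F_h=\sigma(s_1,\dots,s_h)$. Put $r_h=r(s_h,a_h)$, $\Delta=\Delta(\pi,x)$ and
$$Y=\mathbb E\Big[\sum_{h<T_0}r_h+2\cdot\mathbf 1\{T_0\le H\}\Big].$$
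Then
$$U_1(s_1)\le Y+C\big(\sqrt{\Delta Y}+\Delta+D^{-2}(1+Y)\big).$$
If $L=\infty$ and $R=x$, no bound on the variation is needed.

*Proof.* Let $f_h$ be the sum of $\psi_i(x)$ over the triples counted at step $h$. Let $T$ be the first $h\le H$ at which $h=T_0$, or $f_1+\dots+f_h>1$, or some triple has already become irregular. If there is no such step, put $T=H+1$.

Write $u_h=U_h(s_h)$ and $\bar u_h=\mathbb E[u_{h+1}|\mathcal F_h]$, and define
$$\mathrm{err}_h=\big|[(R-P)U_{h+1}](s_h,a_h)\big|,\qquad \mathrm{dev}_h=\mathbb E\big[|u_{h+1}-\bar u_h|\,\big|\,\mathcal F_h\big],\qquad \mathrm{var}_h=\mathrm{Var}(u_{h+1}|\mathcal F_h).$$
Let $\mathsf E,\mathsf D,\mathsf V$ be their expected sums over $h<T$. We have $\mathbb E\sum_{h<T}f_h\le\Delta$. By Lemma B.1(b),
$$Y':=\mathbb E\Big[\sum_{h<T}r_h+u_T\Big]\le Y+2\Delta+2D^{-2}.$$

*Drift and variance.* The certificate gives $u_h-\bar u_h\le r_h+\mathrm{err}_h$. Telescoping gives $\mathbb E\sum_{h<T}(u_h-\bar u_h)=u_1-\mathbb Eu_T$. Using also $|z|=2z_+-z$, we get
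$$u_1\le Y'+\mathsf E,\qquad \mathbb E\sum_{h<T}|u_h-\bar u_h|\le2(Y'+\mathsf E).\tag{B.2}$$
Since $u_h+\bar u_h\le4$,
$$\mathsf V=\mathbb Eu_T^2-u_1^2+\mathbb E\sum_{h<T}(u_h^2-\bar u_h^2)\le4(Y'+\mathsf E).$$

*Deviation.* Adapting Zhou et al. (2026), let $\Psi_h=\sum_s|u_h-U_h(s)|\in[0,2S]$. In $\mathbb E[\Psi_{h+1}|\mathcal F_h]$, the term $s=s_h$ is at least $\mathrm{dev}_h/2$, while the same term of $\Psi_h$ is zero. Jensen's inequality on the other terms gives
$$\mathbb E[\Psi_{h+1}|\mathcal F_h]\ge\Psi_h+\tfrac12\mathrm{dev}_h-S\big(|u_h-\bar u_h|+\|U_h-U_{h+1}\|_\infty\big).$$
Summing and using (B.2), we obtain $\mathsf D\le2S\big(2+D^{10}+2(Y'+\mathsf E)\big)$.

*Error.* Let $h<T$, and consider the row $(s_h,a_h)$. Every triple satisfies $|R_i-P_i|\le2\eta P_i+2|x_i-P_i|$. A saturated triple has $|x_i-P_i|\le\eta P_i$, by Lemma B.1(c) and the definition of $T$. A counted triple has $|x_i-P_i|\le2\sqrt{P_i\psi_i(x)}+\psi_i(x)$.

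Since $R$ and $P$ are kernels, we may center $U_{h+1}$ at $\bar u_h$. The Cauchy–Schwarz inequality then gives
$$\mathrm{err}_h\le4\eta\,\mathrm{dev}_h+4\sqrt{f_h\mathrm{var}_h}+4f_h.\tag{B.3}$$
Summing and inserting the bounds on $\mathsf D$ and $\mathsf V$,
$$\mathsf E\le D^{-2}(1+Y'+\mathsf E)+8\sqrt{\Delta(Y'+\mathsf E)}+4\Delta.$$
Use $8\sqrt{\Delta\mathsf E}\le\mathsf E/2+32\Delta$ to solve for $\mathsf E$, and substitute into (B.2).

If $L=\infty$ and $R=x$, the first term of (B.3) is absent, so the variation is never used. ∎

**Corollary B.5.** If $R\approx_\eta P$ is a kernel and $\|r\|_P\le1$, then $\|r\|_R\le2$ and $V_P^*(r)\le V_R^*(r)+1/D$.

*Proof.* Let $M=\max\{1,\|r\|_R\}$. The optimal value function of $(R,r/M)$ is a certificate for its optimal policy, with variation at most $S$. Apply Lemma B.4 from each initial state, with $x=P$ and $T_0=H+1$. Since $\Delta=0$, we get $\|r\|_R/M\le1/M+CD^{-2}$, so $M\le2$. The second claim follows by exchanging $R$ and $P$ and using the optimal value function of $(P,r)$. ∎

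### B.3 The reference expert

In this subsection $H>SA$. Fix a decomposition $P=\sum_j\lambda_jv_j$ from Lemma 4.1, and write $P^J=\sum_{j\in J}\lambda_jv_j$.

The expert $e^*$ uses this tuple. Its round $t_j$ is the first with $\lambda_jM_j^t\ge\zeta$. Its multiplier $\kappa_j$ is the largest grid point not exceeding $\lambda_jM_j^{t_j}$. If there is no such round, $t_j=\infty$ and $\kappa_j$ is arbitrary. Choosing $e^*$ in hindsight is legitimate because Lemma B.2 holds for all experts at once.

After round $1$, every inactive index has $\lambda_j<\zeta$. In particular, some index is then active, so $e^*$ is idle in at most $d$ rounds.

**Lemma B.6.** Put $\gamma=4d\zeta$. With probability at least $1-2\delta$:

(a) After round $1$, $P_{e^*}\approx_\gamma P^J$, where $J$ is the current active set.

(b) Over any set of non-idle rounds, $\sum_\tau\ell^\circ_\tau(P_{e^*})\le1$.

*Proof.* By Lemma B.1(a) and Markov's inequality, with probability at least $1-\delta$ the $K$ trajectories satisfy $\sum_\tau\sum_im_iP_i\le DL$. Then $\lambda_jM_j^{t_j}\in[\zeta,DL]$, so $(1-\zeta)\lambda_j\le\hat\lambda_j\le\lambda_j$. The normalizer of $P_{e^*}$ lies in $[1-2d\zeta,1]$. This proves (a).

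Let $\mathcal B_j=\{i:\lambda_jv_j(i)\ge\sqrt\zeta P_i\}$. In one episode, consider the steps at which the running value of $\lambda_j\sum_im_iv_j(i)$, including the current step, is below $\zeta$. At each step, a counted triple of $\mathcal B_j$ occurs with conditional probability at most $\zeta^{-1/2}$ times the current increment of this value. So the expected number of such occurrences at those steps is at most $\sqrt\zeta$. Except with probability $Kd\sqrt\zeta\le\delta$, there are none for any episode and any $j$.

On this event, in a non-idle round, a triple with $o_i>0$ lies in no $\mathcal B_j$ with $j$ inactive. It therefore satisfies $P^J_i\ge(1-d\sqrt\zeta)P_i$. Together with (a), this gives
$$\ell^\circ_\tau(P_{e^*})\le2\gamma\sum_im_iP_i+NL(\gamma+2d\sqrt\zeta).$$
The right sides sum to at most $DL(3\gamma+2d\sqrt\zeta)\le1$. ∎

**Lemma B.7.** In Phase I, $\mathbb E_tZ_t\le\exp(-1/40)$. On the events of Lemmas B.2 and B.6, $e^*$ finishes.

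*Proof.* Let $\Lambda_e=\sup\{\Delta(\nu_e,x):x\in\mathcal L_+,\ G_t(x)\le1\}$. Lemma B.3 gives $\mathbb E_t\mathbb E_{q_t}\Lambda_e\le16d/n$. So $\Lambda_e\le32d/n$ with probability at least $1/2$ over the round and an independent $e\sim q_t$.

We claim that $e$ advances if $\Lambda_e\le32d/n$ and $G_t(P_e)\le1/4$. Suppose not, and let $I'=I\setminus I^+$. Then $|I'|>|I|/2$. Each $j\in I'$ has $\omega_jM_j^t<1/(4d)$, and so $\omega_j<1/d$. For $r=\sum_{j\in I'}g_j$, Lemmas 4.3 and 4.4 give
$$\underline V^{\nu_e}_{Q_I}(r)\ge\epsilon/2-1/D.\tag{B.4}$$

Put $x=P_e+\sum_{j\in I'}\omega_jv_j\in\mathcal L_+$. By the triangle inequality and $(\sqrt{y+z}-\sqrt y)^2\le z$,
$$\sqrt{G_t(x)}\le\sqrt{G_t(P_e)}+\Big(\sum_{j\in I'}\omega_jM_j^t\Big)^{1/2}\le1.$$
Thus both $\Delta(\nu_e,x)$ and $\Delta(\nu_e,P_e)$ are at most $\Lambda_e$.

Next, $r(s,a)\le\sum_{s'}(x-2P_e)_+(s,a,s')$, and
$$(x_i-2P_{e,i})_+\le2(\sqrt{x_i}-\sqrt{P_{e,i}})^2\le4\psi_i(x)+4\psi_i(P_e).$$
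Consider a fresh trajectory with no irregular triple and with $f_\tau(x),f_\tau(P_e)\le1$. By Lemma B.1(c), its saturated triples have $(x_i-2P_{e,i})_+=0$. So $\sum_hr_h\le4f_\tau(x)+4f_\tau(P_e)$. Accounting for the other trajectories as well, under $\nu_e$ we have
$$\mathbb E\min\Big\{1,\sum_hr_h\Big\}\le8\Lambda_e+D^{-2}.$$

A certificate for $Q_I$ is also one for $P_e\ge Q_I$. Apply Lemma B.4 with $P_e$ in the roles of both $R$ and $x$. Let $T_0$ be the first step at which the cumulative reward exceeds $1$, or $H+1$ if there is none. Then $Y\le3\mathbb E\min\{1,\sum_hr_h\}$. Averaging over $\pi\sim\nu_e$ yields
$$\underline V^{\nu_e}_{Q_I}(r)\le C(\Lambda_e+D^{-2})\le C(\epsilon/c_0+D^{-2}).$$
Since $\epsilon\ge D^{-1/2}$, this contradicts (B.4) for large $c_0$. The claim follows.

By the claim, (B.1) and Jensen's inequality,
$$\mathbb E_tZ_t\le\sqrt{\tfrac12+\tfrac12\exp(-1/8)}\le\exp(-1/40).$$

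An expert resets at most $d$ times and advances at most $\log_2(2d)$ times after each reset. By Lemmas B.2 and B.6, the number of awake rounds of $e^*$ is therefore at most
$$40\big(2\log(|\mathcal E|/\delta)+1+d\log_2(2d)\big)<B-d,$$
again for large $c_0$. If $e^*$ never finished, it would be awake in at least $B-d$ rounds. ∎

**Lemma B.8.** On the same events, let $Q=Q_{e^*}$. Then $Q\preceq P_{e^*}$ throughout Phase II. Moreover, if $\|r\|_P\le1$, then $\|r\|_Q\le2$ and
$$V_P^*(r)\le V_Q^*(r)+2\epsilon\log_2(2d)+1/D.$$

*Proof.* Let $J$ and $\bar P$ be the active set and the model at the time of finishing, so that $Q=(1-g)\bar P$. When the hazard of $j\notin J$ was stored, we had $\omega_jM_j^t\ge1/(4d)$ and $\lambda_jM_j^t<\zeta$. Hence $\lambda_j\le4d\zeta\omega_j$.

Fix $J'\supseteq J$ and put $z=P^{J'\setminus J}$. Let $z'_i=z_i$ if $z_i>\sqrt\zeta\bar P_i$, and $z_i'=0$ otherwise. Let $|z'|\le d\zeta$ denote the row sums of $z'$. The kernel $R=(\bar P+z')/(1+|z'|)$ satisfies
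$$R\approx_{d\zeta}\bar P+z'\approx_{\sqrt\zeta}\bar P+z\approx_\gamma P^{J'}.$$

If $z_i'>0$, some $j\notin J$ has $\lambda_jv_j(i)\ge z_i/d$. For this $j$,
$$\omega_jv_j(i)\ge\frac{z_i}{4d^2\zeta}\ge z_i+\frac{z_i}{\sqrt\zeta}\ge z_i+\bar P_i.$$
So $g\ge|z'|$, and $R\ge(1-|z'|)\bar P\ge Q$.

We have $d\zeta+\sqrt\zeta+2\gamma\le\eta$. Taking $J'$ to be the current active set therefore proves $Q\preceq P_{e^*}$. Taking $J'=\{1,\dots,d\}$ gives a kernel $R\ge Q$ with $R\approx_\eta P$. By Corollary B.5, $\|r\|_Q\le\|r\|_R\le2$ and $V_P^*(r)\le V_R^*(r)+1/D$.

The rows of $R-Q\ge0$ sum to $g$. Expanding the value difference along trajectories of $Q$ gives $V_R^\pi(r)\le V_Q^\pi(r)+2V_Q^\pi(g)$. Finally,
$$V_Q^\pi(g)=\mathbb E_{\bar P}^\pi\Big[1-\prod_h\big(1-g(s_h,a_h)\big)\Big],$$
and the right side is monotone and subadditive in $g$. The stored hazards come from at most $\log_2(2d)$ advances, all made with the model $\bar P$. Each contributes at most $\epsilon$, by Lemma 4.4. ∎

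### B.4 Proof of Theorem 5.1 and Corollary 5.3

We work on the events of Lemma B.6 and of Lemma B.2 for both phases. Together they have probability at least $1-4\delta$.

**The term $I_3$.** If $H>SA$, apply Lemma B.8 to the average reward of Phase II. This gives $I_3\le2K\epsilon\log_2(2d)+1\le Cd\sqrt{K\iota\log K}$.

If $H\le SA$, obtain $e^*$ by rounding the coefficients of $P$ upward. Then $P_{e^*}\ge P/(1+1/(HK))$. The rows of the two kernels are within total variation distance $1/(HK)$, so their values differ by at most $1/K$ from every state. Hence $I_3\le1$. Also $\ell_\tau^\circ(P_{e^*})\le1/K$, because the linear terms of the loss cancel when $L=\infty$.

In both cases, $\|r^k\|_Q\le2$ for all $k$. The expert $e^*$ is awake in all but at most $d$ rounds of Phase II, and its total loss $\ell^\circ$ over the awake rounds is at most $1$.

**The term $I_1$.** For $e^*$ we have $\tilde r^k=r^k$. By Lemma 4.5, $u^k=r^k/w$ has entries in $[0,1]$. Also $\langle x^k,u^k\rangle=\bar V_k(e^*)\le2$. For any feasible $x$, the Pythagorean inequality gives
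$$\begin{aligned}\mathrm{KL}(x\|x^{k+1})-\mathrm{KL}(x\|x^k)&\le-\beta\langle x,u^k\rangle+\langle x^k,\exp(\beta u^k)-1\rangle\\&\le-\beta\langle x-x^k,u^k\rangle+2\beta^2,\end{aligned}$$
where we used $\exp(\beta u)\le1+\beta u+\beta^2u$ for $u\in[0,1]$.

The entries of $x$ are at most $2$ and sum to at most $4W$. So the initial divergence is at most $4W\log(2SA/W)+W$. Summing over $k$ gives $I_1\le C\sqrt{KW\log(2SA/W)}$.

**The term $I_2$.** Fix an episode $k$ of Phase II, with awake distribution $q$. Put $\chi(e)=\Delta(\nu_e,P_e)$, $y(e)=\Delta(\nu^k,P_e)$ and $\bar y=\mathbb E_qy$.

An awake expert has a kernel $R\ge Q_e$ with $R\approx_\eta P_e$. Every certificate for $(\pi,Q_e,\tilde r^k)$ is also one for $(\pi,R,r^k)$. Lemma 4.3 and Lemma B.4, with $T_0=H+1$, give
$$\bar V_k(e)\le V_P^{\nu_e}(r^k)+C\sqrt{\chi(e)}+2/D.\tag{B.5}$$
If $H\le SA$, the same bound follows from the last sentence of Lemma B.4, using the value functions under $Q_e=P_e$ as certificates.

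For $z>0$, apply Lemma B.3 to $\nu^k$ with $l=\lfloor1/(2z)\rfloor$. Generate $\tau_0$ by drawing $e\sim q$ and playing $\nu_e$. If $y(e)\le z$, then $\Pr(G(P_e)>1\mid e)\le lz\le1/2$. Since $G$ is independent of $(e,\tau_0)$,
$$\mathbb E_q\big[\chi\,\mathbf 1\{y\le z\}\big]\le\frac{32d}{l+1}\le64dz.$$
Splitting the range of $y$ at $1/K,2/K,4/K,\dots$ gives $\mathbb E_q[\chi/(y+1/K)]\le Cd\log K$. By the Cauchy–Schwarz inequality,
$$\mathbb E_q\sqrt\chi\le C\sqrt{d(\bar y+1/K)\log K}.\tag{B.6}$$

Now use (B.1) and $\exp(-f/2)\le1-\min\{1,f\}/3$. For the round $t$ of this episode,
$$\begin{aligned}\mathbb E_tZ_t&\le\mathbb E_q\big[\exp(\alpha\bar V_k)(1-y/6)\big]\\&\le1+\alpha\mathbb E_q\bar V_k+4\alpha^2-\bar y/6\\&\le\exp\Big(\alpha V_P^{\nu^k}(r^k)+C\alpha^2d\log K+C/K\Big),\end{aligned}$$
where the last step uses (B.5), (B.6) and the AM–GM inequality. Lemma B.2, applied to $e^*$, now yields
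$$I_2\le\frac{Cd\iota}{\alpha}+C\alpha dK\log K+2d\le Cd\sqrt{K\iota\log K}.$$

Since also $nB\le Cd\sqrt{K\iota\log K}$, the theorem follows from (6.1).

For Corollary 5.3, let each expert replace its OMD policy by an optimal policy for $(Q_e,\tilde r^k)$. Then $I_1=0$, and the other bounds are unchanged. ∎

### B.5 Proof of Theorem 5.4

Let $m=\max\{1,\lfloor W/4\rfloor\}$, so that $W/8\le m\le S-1$. The episode starts at state $1$. Under every action, a state $j\le m$ moves to $j+1$ with probability $\rho$ and otherwise stays. All other states are absorbing.

Let $p_j$ be $\rho$ times the expected number of steps spent at $j\le m$. Then $p_j=\Pr(\mathrm{Bin}(H,\rho)\ge j)\ge1/2$. For $j=1$, this holds because $\rho H\ge1$. For $j\ge2$, the time of the $j$th move has mean $j/\rho\le H/4$, and Markov's inequality applies.

Let $b=\lfloor\log_2A\rfloor$, and label the actions by strings in $\{0,1\}^b$, using every string. Form $mb$ blocks of $T=\lfloor K/(mb)\rfloor\ge K/(2mb)$ episodes, indexed by $j\le m$ and $l\le b$. Remaining episodes have zero reward.

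In each episode of block $(j,l)$, draw a fresh fair bit. Give reward $\rho$ at state $j$ to the actions whose $l$th bit equals it, and zero elsewhere. From any starting state, the expected time at $j$ is at most $1/\rho$, so Assumption 3.1 holds. For $\rho=1$, state $j$ is visited at most once.

Every learner earns $p_j/2$ in expectation in such an episode. The comparator can play, at each state $j$, the string of majority bits of its $b$ blocks. By Khintchine's inequality, its expected advantage in one block is at least $\frac{p_j}2\sqrt{T/2}$. Therefore
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{mb}{4}\sqrt{\frac T2}\ge\frac18\sqrt{mbK}\ge\frac1{32}\sqrt{KW\log_2A}.\qquad∎$$

## C Auxiliary Lemmas

We used the following classical facts.

- **Minimax theorem.** For a compact set $\mathcal X\subset\mathbb R^m$, $\max_{x\in\mathrm{conv}\,\mathcal X}\min_jx_j=\min_p\max_{x\in\mathcal X}\langle p,x\rangle$, where $p$ ranges over probability vectors.
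- **Kakutani's theorem.** A correspondence from a nonempty compact convex subset of $\mathbb R^m$ to itself, with closed graph and nonempty convex values, has a fixed point.
- **Wald's identity.** For i.i.d. bounded $X_l$ and a bounded stopping time $T$, $\mathbb E\sum_{l\le T}X_l=\mathbb ET\cdot\mathbb EX_1$.
- **Pythagorean inequality.** If $y'$ minimizes $\mathrm{KL}(\cdot\|y)$ over a compact convex set containing $x$, then $\mathrm{KL}(x\|y')\le\mathrm{KL}(x\|y)$.
- **Khintchine's inequality.** A sum of $T$ independent uniform signs has expected absolute value at least $\sqrt{T/2}$.
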